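# A Lipschitz Perspective on Out-of-Sample Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winckelman and Foucart characterize the model classes for which approximation, training, and measurement errors control the error on unseen data. We give a shorter proof of their main theorem, in the same generality and with the same constants. Both directions are read off from one real-valued function. The sign of this function on the model class encodes the stability constant, and its Lipschitz constant is the coefficient of the approximation error. The proof needs no lemma and no preliminary reduction to unisolvent classes.

The simplification is structural. When fully expanded, our estimate uses five elementary inequalities, as does the original. We prove that, in a precise sense, four cannot suffice.

**Keywords:** generalization, unisolvence, optimal recovery, Lipschitz functions, exact penalization

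## 1 Introduction

If samples control the distance between any two models, why should they also control the distance between a model and a function outside the model class? Our answer is that the amount by which this control fails can grow only at a bounded rate as we leave the class.

Suppose we observe $y_i\approx f(x_i)$ at points $x_1,\dots,x_m$ of a domain $\mathcal X$, and we fit a function $S$ from a class $\Sigma\subset C(\mathcal X)$. Let $\eta$ be the smallest constant such that $\|S-Z\|_\infty\le\eta\max_i|S(x_i)-Z(x_i)|$ for all $S,Z\in\Sigma$. Winckelman and Foucart (2026) show that

$$
\|f-S\|_\infty\le(1+\eta)\underbrace{\inf_{Z\in\Sigma}\|f-Z\|_\infty}_{\text{approximation error}}+\eta\underbrace{\max_i|y_i-S(x_i)|}_{\text{training error}}+\eta\underbrace{\max_i|y_i-f(x_i)|}_{\text{measurement error}}.
$$

They also show that a single constant multiplying all three errors must be at least $\eta$. Their main result, Theorem 4, makes both assertions for arbitrary normed spaces and bounded linear observations.

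We prove that theorem in section 3. Since the original proof is already short, section 4 explains what has been simplified and what has not.

## 2 Relation to Other Work

The simplest proof of the full statement that we know is that of Winckelman and Foucart (2026). It first sets aside the classes that are not *unisolvent*, meaning those in which two distinct models have the same observations. It obtains necessity by adapting a separate lemma. For sufficiency, it splits $f-S$ at a comparison element $Z\in\Sigma$, transfers $S-Z$ to the data space, splits the result into three pieces, transfers one piece back, and collects terms.

This chain of estimates is well established for the model that best fits the data. It appears in Blumensath (2011, section 2) for unions of subspaces, in Keriven and Gribonval (2018, Theorem 1) for pseudometric spaces, and in Cohen et al. (2022, Theorem 2.3) for nonlinear approximation spaces. Keriven and Gribonval also prove a converse, extending work of Bourrier et al. (2014). Recently, Grohs and Trödler (2026, section 1.1.2) obtained a bound of the same type for tanh networks.

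Our organizing idea is borrowed from optimization: a $K$-Lipschitz function that is nonpositive on a set is at most $K$ times the distance to that set. This observation underlies the exact penalty principle of Clarke (1983, Proposition 2.4.3) and the extension formula of McShane (1934). We verify the instance we need within the proof.

Two other ingredients have precedents. Our intermediate estimate (5), which does not involve the labels, is a form of the robust null space property of Bourrier et al. (2014). Testing the bound on noiseless labels generated by a model is how Winckelman and Foucart prove necessity. Our contribution is to arrange the whole theorem around one Lipschitz function, an arrangement we have not seen elsewhere, and to prove the lower bound in section 4.

## 3 The Main Theorem from One Lipschitz Function

Let $(F,\|\cdot\|)$ be a normed space, and let $\Sigma\subset F$ have at least two elements. Equip $\mathbb R^m$ with an arbitrary norm $|\cdot|$, and let $\Lambda:F\to\mathbb R^m$ be linear with operator norm $L<\infty$. Write

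$$
\operatorname{dist}(f,\Sigma):=\inf_{Z\in\Sigma}\|f-Z\|,
\qquad
\eta:=\sup_{\substack{S,Z\in\Sigma\\ S\ne Z}}\frac{\|Z-S\|}{|\Lambda(Z-S)|}, \tag{1}
$$

where a positive number divided by zero is $\infty$. Unisolvence is the condition $\ker(\Lambda)\cap(\Sigma-\Sigma)=\{0\}$, which says that no denominator in (1) vanishes.

As in the original theorem, a bound with an infinite constant is vacuous. We therefore state the result for finite constants.

**Theorem 1** ***The Error Bound and Its Converse*** (Winckelman and Foucart, 2026, Theorem 4)

*If $\eta<\infty$, then every $f\in F$, $S\in\Sigma$, and $y\in\mathbb R^m$ satisfy*

$$
\|f-S\|\le(1+L\eta)\operatorname{dist}(f,\Sigma)+\eta\,|y-\Lambda S|+\eta\,|y-\Lambda f|. \tag{2}
$$

*In the other direction, suppose that a real number $M$ satisfies*

$$
\|f-S\|\le M\big(\operatorname{dist}(f,\Sigma)+|y-\Lambda S|+|y-\Lambda f|\big) \tag{3}
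$$

*for every $f\in F$, $S\in\Sigma$, and $y\in\Lambda(\Sigma)$. Then $\eta\le M$ and $\Sigma$ is unisolvent.*

**Proof 1** For $S\in\Sigma$ and $t\in\mathbb R$, put $g_t(f):=\|f-S\|-t\,|\Lambda(f-S)|$. Definition (1) says that

$$
\eta\le t\quad\Longleftrightarrow\quad g_t\le0\text{ on }\Sigma,\text{ for every choice of }S. \tag{4}
$$

The two terms of $g_\eta$ are Lipschitz with constants $1$ and $L\eta$. Hence, for every $Z\in\Sigma$,

$$
g_\eta(f)\;\le\;g_\eta(f)-g_\eta(Z)\;\le\;(1+L\eta)\,\|f-Z\|. \tag{5}
$$

Taking the infimum over $Z$ gives (2), because $|\Lambda(f-S)|\le|y-\Lambda S|+|y-\Lambda f|$.

Conversely, (3) at $y=\Lambda S$ reads $g_M\le M\operatorname{dist}(\,\cdot\,,\Sigma)$. The right side vanishes on $\Sigma$, so $\eta\le M$ by (4). In particular, no denominator in (1) vanishes. ■

Note that (4) does not presuppose unisolvence. If $Z\ne S$ and $\Lambda Z=\Lambda S$, then $\eta=\infty$ and $g_t(Z)=\|Z-S\|>0$, so both sides of (4) are false.

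## 4 The Extent of the Simplification

Proof 1 differs from the argument described in section 2 in three ways.

1. **One estimate replaces the chain.** Line (5) compares two values of one function. The coefficient $1+L\eta$ is visible in the definition of that function, so there are no estimates to substitute into one another and no terms to collect.

2. **The labels are absent from the main step.** The earlier proof handles $f$, $S$, $Z$, and $y$ in the same estimate. Here $Z$ is gone before $y$ appears.

3. **Both directions come from the same equivalence.** Sufficiency uses (4) from left to right, and necessity uses it from right to left. Unisolvence follows at the end without a separate argument.

We do not reduce the number of elementary inequalities. The Lipschitz bound in (5) consists of two reverse triangle inequalities and the definition of $L$. Adding the definition of $\eta$ and the insertion of $y$ makes five. The original proof also uses five, if its three-term triangle inequality is counted as two. We now show that this count cannot be lowered by any argument that applies such inequalities to $f$, $S$, $y$, and a comparison element $Z$.

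Fix numbers $L,\eta>0$ with $L\eta\ge1$, a relation that (1) always forces. Treat $f,S,Z$ as a basis of a real vector space $U$, and treat $\Lambda f,\Lambda S,\Lambda Z,y$ as a basis of a real vector space $V$. Let $\Lambda:U\to V$ be the linear map indicated by this notation.

Replace the two norms by functions $p:U\to[0,\infty)$ and $q:V\to[0,\infty)$, assumed only to be absolutely homogeneous. An *elementary inequality* is one of the following, for a specific choice of $u,u'\in U$ or $v,v'\in V$:

$$
\begin{aligned}
&\text{(i)}\quad p(u+u')\le p(u)+p(u'), &\qquad&\text{(ii)}\quad q(v+v')\le q(v)+q(v'),\\
&\text{(iii)}\quad q(\Lambda u)\le L\,p(u), &&\text{(iv)}\quad p(Z-S)\le\eta\,q(\Lambda(Z-S)).
\end{aligned}
$$

Call a list of elementary inequalities *sufficient* if every such pair $(p,q)$ that obeys the list also obeys

$$
p(f-S)\le(1+L\eta)\,p(f-Z)+\eta\,q(y-\Lambda S)+\eta\,q(y-\Lambda f). \tag{6}
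$$

Thus linear identities, rescaling, and all reasoning about real numbers are free of charge.

**Proposition 2** ***Five Elementary Inequalities Are Necessary***

*The shortest sufficient list has exactly five members.*

The proof is in Appendix A. Theorem 1 does not depend on this proposition, and the proposition makes no claim about proofs outside the format just described.

## 5 Conclusion

The condition $\eta\le t$ says that the excess error $\|f-S\|-t\,|\Lambda(f-S)|$ is nonpositive whenever $f$ and $S$ are models. Since this excess is Lipschitz in $f$, it is bounded everywhere by a multiple of the distance from $f$ to the model class. Conversely, any such bound makes it nonpositive on the class. These two observations give the characterization of Winckelman and Foucart in full.

## Appendix A. Supplementary Proof on Counting Inequalities

**Proof 2** The five inequalities behind Proof 1 are (iv) and

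$$
\begin{aligned}
p(f-S)&\le p(f-Z)+p(Z-S), & q(\Lambda(Z-S))&\le q(\Lambda(Z-f))+q(\Lambda(f-S)),\\
q(\Lambda(Z-f))&\le L\,p(Z-f), & q(\Lambda(f-S))&\le q(\Lambda f-y)+q(y-\Lambda S).
\end{aligned}
$$

Together they imply (6).

For the lower bound, define three seminorms:

- $p_0(u)$ is the absolute value of the coefficient of $S$ in $u$.
- $q_0(v)$ is $1/\eta$ times the absolute value of the coefficient of $\Lambda S$ in $v$.
- $q_1(v)$ is $1/\eta$ times the absolute value of the sum of the coefficients of $\Lambda S$ and $y$ in $v$.

For $j=0,1$, we have $q_j(\Lambda u)=p_0(u)/\eta\le L\,p_0(u)$. Hence both pairs $(p_0,q_j)$ obey every elementary inequality. Moreover,

$$
p_0(f-S)=1,\qquad p_0(f-Z)=q_0(y-\Lambda f)=q_1(y-\Lambda S)=0.
$$

Each of the following six pairs is absolutely homogeneous and turns (6) into $1\le0$. A sufficient list must therefore contain an inequality that the pair violates.

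1. Let $p$ equal $p_0$ on the line $\mathbb R(f-S)$ and zero elsewhere, and let $q=0$. Only type (i) can fail.

2. Let $p=p_0$, and let $q(v)$ be $1/\eta$ times the absolute value of the coefficient of $\Lambda Z$ in $v$. Both are seminorms and (iv) holds with equality, so only type (iii) can fail.

3. Let $p=p_0$ and $q=0$. Only (iv) can fail.

4. Let $p=p_0$, and let $q$ equal zero on the line $\mathbb R(y-\Lambda S)$ and $q_0$ elsewhere. This line meets $\Lambda(U)$ only at zero, so (iii) and (iv) still hold. A failing inequality must be of type (ii) and involve a nonzero multiple of $y-\Lambda S$.

5. Let $p=p_0$, and let $q$ equal zero on the line $\mathbb R(y-\Lambda f)$ and $q_1$ elsewhere. For the same reason, a failing inequality must be of type (ii) and involve a nonzero multiple of $y-\Lambda f$.

6. Let $p=p_0$, and let $q$ equal $q_0$ on the line $\mathbb R\Lambda(Z-S)$ and zero elsewhere. Then (iv) is unchanged, and (iii) holds because $q\le q_0$. A failing inequality must be of type (ii) and involve a nonzero multiple of $\Lambda(Z-S)$.

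The first three pairs force the list to contain inequalities of types (i), (iii), and (iv). The last three force its inequalities of type (ii) to involve nonzero multiples of $y-\Lambda S$, $y-\Lambda f$, and $\Lambda(Z-S)$. These three vectors are linearly independent, whereas the vectors $v,v',v+v'$ in a single inequality span at most a plane. So the list contains at least two inequalities of type (ii), and at least five in total. ■
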